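\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\epol}{\pi^e}
\newcommand{\bpol}{\pi^b}

\title{A Short Proof of Policy Value Identification in Confounded\\
Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit off-policy evaluation (OPE) in partially observable Markov decision
processes (POMDPs) whose logged actions were chosen from the hidden state. The key
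identification theorem of Shi, Uehara, Huang and Jiang recovers the policy value in
this model from any solution of either of two observable integral equations, as long
as a bridge function of the other type exists. Their proof passes through four lemmas
and a quoted flow equation, and double robustness is deduced afterwards. We reverse
this order. We first prove double robustness directly, by applying one summation
identity to the full return and to the one-step return. The three parts of the theorem
then follow without further computation. The proof takes about a page, quotes no
result from reinforcement learning, and covers general state and observation spaces
with non-unique and unbounded bridge functions.
\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), a new policy has to be assessed
before anyone may try it. Off-policy evaluation (OPE) makes this assessment from
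records produced by another policy. Most OPE methods need the records to contain
everything on which the recorded decisions were based. This fails, for instance, when
a physician acts on signs that never enter the chart.

A confounded partially observable Markov decision process (POMDP) describes such data
\citep{tennenholtz2020}. The behavior policy sees a latent state, while the analyst
and the evaluation policy see only a noisy observation of it. \citet{shi2022} treated
this model on general spaces by means of value and weight bridge functions. The
equations that define these functions involve the latent state. The data give access
only to weaker equations, whose solutions are called learnable bridge functions. The
main result of that paper, the key identification theorem of its Section~4.1, says
that every learnable solution of one type gives the correct policy value once a true
bridge function of the other type exists. Its three value estimators all rest on this
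theorem.

In this paper we give a simpler proof of all three parts of that theorem. First, we
show directly that the doubly robust functional equals the policy value whenever one
of its two arguments is a true bridge function. Both cases come from one identity,
which sums over the first action of a trajectory.

Second, we read the theorem off from this fact. Learnability of one argument says that
the functional does not depend on the other, so the other argument can be moved from
zero to a true bridge function. As a result, the flow equation for the occupancy
measure, its transfer to observed variables, and the preliminary importance sampling
formula are no longer steps of the proof. The complete argument is in
Appendix~\ref{app:proofs}.

Finally, we make explicit three conventions on which the statement depends: a
normalization, an integrability condition, and the set of states on which the value
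bridge equation holds. The original proof uses all three, and
Appendix~\ref{app:details} shows that the theorem is false without any one of them.

\subsection{Related Works}

We review two lines of work here. Appendix~\ref{app:related} compares our argument with
the closest proofs step by step.

\paragraph{OPE with Bridge Functions}
Bridge functions come from causal inference with negative controls \citep{miao2018}.
For a single decision, \citet{kallus2021} showed that the existence of a second bridge
function can replace a completeness assumption, and the theorem proved here is the
sequential counterpart of their result. Other identification results for confounded
POMDPs concern finite horizons \citep{bennett2021,lu2022,miao2022,kuang2025} or assume
completeness \citep{li2025}. \citet{uehara2023} and \citet{zhang2024} develop related
ideas for POMDPs without confounding. We know of no later proof of the full theorem of
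\citet{shi2022}.

\paragraph{Double Robustness and Telescoping}
The tools we use are not new. Our functional is the mean of the doubly robust score of
\citet{shi2022}. In fully observed Markov decision processes (MDPs), \citet{tang2020}
recognized its analogue as a Lagrangian, and \citet{jiang2020} derived value intervals
from the fact that it equals the policy value when either argument is correct. The
latter paper is the closest to ours in viewpoint. Pairing a solution of a linear
equation with a solution of the adjoint equation is a standard way to handle
non-uniqueness \citep{kallus2021,bennett2023}. Telescoping one-step errors along a
trajectory is familiar from \citet{ng1999} and \citet{kakade2002}, and
\citet{zhang2024} give an error identity of this kind for finite-horizon POMDPs without
confounding. Our contribution is to arrange these tools into a short and self-contained
proof for the confounded model.

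\section{Problem Formulation}

The state space $\Scal$ and the observation space $\Ocal$ are standard Borel, and the
action space $\Acal$ is finite. The POMDP has a transition kernel $P(\cdot\mid s,a)$, an
observation kernel $Z(\cdot\mid s)$, a bounded reward $r(s,a)$, an initial state
distribution $\nu$, and a discount factor $\gamma\in[0,1)$. The evaluation policy is
$\epol(a\mid o)$ and the behavior policy is $\bpol(a\mid s)$. All functions are
measurable.

A \emph{rollout} of the evaluation policy is generated from $S_0$ by
\[
O_t\sim Z(\cdot\mid S_t),\qquad A_t\sim\epol(\cdot\mid O_t),\qquad
R_t=r(S_t,A_t),\qquad S_{t+1}\sim P(\cdot\mid S_t,A_t).
\]
We write $\E_\nu$ for expectation over a rollout with $S_0\sim\nu$, and $\E_s$ when
$S_0=s$. We write $\E_{s,a}$ when, in addition, the first action is set to $a$ whatever
the value of $O_0\sim Z(\cdot\mid s)$. The return from time $t$ is the bounded variable
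$G_t=\sum_{k\ge0}\gamma^kR_{t+k}$. The target is the policy value
$J(\epol)=\E_\nu[G_0]$.

A \emph{data tuple} starts from a pair $(O^-,S)$, with an arbitrary joint law,
consisting of the previous observation and the current state. Then
$A\sim\bpol(\cdot\mid S)$, $O\sim Z(\cdot\mid S)$, $R=r(S,A)$,
$S^+\sim P(\cdot\mid S,A)$ and $O^+\sim Z(\cdot\mid S^+)$, with fresh randomness in each
draw. The analyst sees $(O^-,O,A,R,O^+)$ and knows the law of $O_0$ under $\E_\nu$.
Expectation over the data tuple is denoted by $\E$. By construction,
\begin{equation}\label{eq:data}
\text{given $(O^-,S,A)$, the tuple $(O,A,R,O^+)$ has the law of $(O_0,A_0,R_0,O_1)$
under $\E_{S,A}$.}
\end{equation}
In particular, $O^-$ is independent of $(O,R,O^+)$ given $(S,A)$. For a function $\phi$
of $(O,A,R,O^+)$, we accordingly abbreviate $\E_{s,a}[\phi(O_0,A_0,R_0,O_1)]$ to
$\E_{s,a}[\phi]$.

Throughout, $f$ and $g$ are real functions on $\Acal\times\Ocal$, and
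$\bar g(o)=\sum_a g(a,o)$.

\section{Warm-up: Contextual Bandits}

The idea is easiest to see when $\gamma=0$ and $S\sim\nu$. This section is only a
preview, and nothing later depends on it. Arrange the numbers
\[
D(f,g)=\E[\bar g(O)]+\E\big[f(A,O^-)\{\epol(A\mid O)R-g(A,O)\}\big]
\]
in a table, with one row for each $f$ and one column for each $g$. The importance
sampling estimate based on $f$ is the entry $D(f,0)$. The value-based estimate from $g$
is the entry $D(0,g)$.

For a value bridge function $g$, the expression in braces has mean zero at every state
and action. The second term then vanishes, and summing over actions shows that the first
is $J(\epol)$. For a weight bridge function $f$, multiplication by $f$ turns the average
over $A$ into a sum over actions, so the second term is $J(\epol)-\E[\bar g(O)]$. Thus a
true bridge function fills its column or row with $J(\epol)$.

A learnable bridge function also has a constant column or row, although its definition
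does not say what the constant is. But every row meets every column. One column filled
with $J(\epol)$ therefore determines all constant rows, and one such row determines all
constant columns.

\section{OPE in Discounted POMDPs}

We now allow any $\gamma\in[0,1)$ and any law of $S$. We state the theorem first, and
then the one lemma on which it rests.

\subsection{Identification}

Let $w$ be the density of the occupancy distribution
$(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\nu(S_t\in\cdot)$ with respect to the law of $S$,
when this density exists. The residual of $g$ on a data tuple is
\[
\delta_g=\epol(A\mid O)R+\gamma\epol(A\mid O)\bar g(O^+)-g(A,O).
\]
Since we take conditional expectations of $f(A,O^-)$ and of the three terms of
$\delta_g$, these variables are always understood to be integrable. We call the pair
$(f,g)$ \emph{admissible} if, moreover, the product of $f(A,O^-)$ with each of the three
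terms is integrable and $\E_\nu|\bar g(O_0)|<\infty$. If $(f,g)$ is admissible, so are
$(f,0)$ and $(0,g)$. The next two definitions are those of \citet{shi2022}.

\begin{definition}[Bridge functions]
We call $g$ a value bridge function if
\begin{equation}\label{eq:value}
\E_{s,a}\big[\epol(a\mid O_0)G_0-g(a,O_0)\big]=0\qquad\text{for all }s,a.
\end{equation}
We call $f$ a weight bridge function if $w$ exists, $\bpol>0$, and
\begin{equation}\label{eq:weight}
\E[f(A,O^-)\mid S,A]=\frac{w(S)}{\bpol(A\mid S)}.
\end{equation}
\end{definition}

\begin{definition}[Learnable bridge functions]
We call $g$ a learnable value bridge function if
\begin{equation}\label{eq:lvalue}
\E[\delta_g\mid A,O^-]=0.
\end{equation}
We call $f$ a learnable weight bridge function if, for every $g$ such that $(f,g)$ is
admissible,
\begin{equation}\label{eq:lweight}
\E\big[f(A,O^-)\{\gamma\epol(A\mid O)\bar g(O^+)-g(A,O)\}\big]
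+(1-\gamma)\E_\nu[\bar g(O_0)]=0.
\end{equation}
\end{definition}

\begin{theorem}[Key identification theorem of \citealp{shi2022}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Value bridge functions and weight bridge functions are learnable.
\item Let $b_W$ be a learnable weight bridge function. If there is a value bridge
function $b'_V$ with $(b_W,b'_V)$ admissible, then
\[
J(\epol)=\frac{1}{1-\gamma}\,\E\big[b_W(A,O^-)\,\epol(A\mid O)\,R\big].
\]
\item Let $b_V$ be a learnable value bridge function. If there is a weight bridge
function $b'_W$ with $(b'_W,b_V)$ admissible, then
\[
J(\epol)=\E_\nu\Big[\sum_a b_V(a,O_0)\Big].
\]
\end{enumerate}
\end{theorem}

Three comments on the statement are in order. First, as in the original, each formula
needs only one true bridge function. No uniqueness, completeness or boundedness of
bridge functions is assumed. Second, admissibility says that the expectations in
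\eqref{eq:lweight} exist term by term. It holds automatically on finite spaces, for
bounded $g$, and when the variables involved are square integrable. The original proof
evaluates these expectations at the same two pairs. Third, our $w$ carries a factor
$1-\gamma$ that the main text of \citet{shi2022} omits and their proof uses.
Appendix~\ref{app:details} gives the details.

\subsection{Double Robustness}

For an admissible pair, the table of the bandit case becomes
\begin{equation}\label{eq:D}
D(f,g)=\E_\nu[\bar g(O_0)]+\frac{1}{1-\gamma}\,\E[f(A,O^-)\,\delta_g].
\end{equation}
The two formulas in Theorem~\ref{thm:main} are its entries $D(b_W,0)$ and $D(0,b_V)$.
Learnable bridge functions again have constant rows and columns, so the work lies in
showing that true bridge functions give the constant $J(\epol)$.

\begin{lemma}[Double robustness]\label{lem:dr}
\leavevmode
\begin{enumerate}
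\item[(a)] If $g$ is a value bridge function, then $\E[\delta_g\mid O^-,S,A]=0$, and
$D(f,g)=J(\epol)$ whenever $(f,g)$ is admissible.
\item[(b)] If $f$ is a weight bridge function, then $D(f,g)=J(\epol)$ whenever $(f,g)$
is admissible.
\end{enumerate}
\end{lemma}

Because the other argument is arbitrary in each part, the lemma also applies to
estimated functions. For example, let $b'_W$ be a square-integrable weight bridge
function and let $(b'_W,g)$ be admissible. Part (b) and the Cauchy--Schwarz inequality
give
\[
\big|J(\epol)-\E_\nu[\bar g(O_0)]\big|\le\frac{1}{1-\gamma}\,
\big\|b'_W(A,O^-)\big\|_2\,\big\|\E[\delta_g\mid A,O^-]\big\|_2 .
\]
This is the inequality by which \citet{shi2022} turn a small Bellman residual into a
small error in the policy value.

\section{Conclusion}

We have proved the identification theorem for confounded discounted POMDPs by
establishing double robustness first. The argument needs one summation identity, the
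relation $G_0=R_0+\gamma G_1$, and one telescoping sum. It uses $O^-$ only through
\eqref{eq:data}, so any other variable with that property, such as a longer history, can
take its place. The convergence rates and efficiency results of \citet{shi2022} build
on the theorem by separate statistical arguments, which we have not revisited.

\appendix

\section{Comparison with Earlier Proofs}\label{app:related}

\paragraph{Comparison with \citet{shi2022}}
The table lists the steps of the original proof and what becomes of each.

\begin{center}\small
\begin{tabular}{p{0.47\textwidth}p{0.45\textwidth}}
\toprule
Original step & In the present proof\\
\midrule
A recursion for the latent function $\E[b'_V(A,O)\mid S,A]$, and a second lemma that
turns it into \eqref{eq:lvalue}
& One substitution, in Lemma~\ref{lem:dr}(a)\\[3pt]
The value formula for a true $b'_V$
& Given by the equation that justifies that substitution\\[3pt]
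The flow equation for $w$, quoted from \citet{kallus2022} and going back to
\citet{liu2018}
& Not used\\[3pt]
A lemma that turns the flow equation into \eqref{eq:lweight}
& Not needed, since \eqref{eq:lweight} says that a row is constant\\[3pt]
The importance sampling formula for a true $b'_W$
& Not needed separately; it is Lemma~\ref{lem:dr}(b) at $g=0$\\[3pt]
Two computations that exchange a true bridge function for a learnable one
& A row meets a column\\
\bottomrule
\end{tabular}
\end{center}

The main saving is on the weight side. There, one telescoping sum with an arbitrary $g$
does the work of the flow equation, its transfer, the importance sampling formula and
one of the two exchanges. Some use of the dynamics is unavoidable on each side, because
in a fully observed MDP part~1 amounts to the Bellman equation and the flow equation.

\paragraph{Comparison with the MDP argument}
One could instead apply the two evaluation error lemmas of \citet{jiang2020} to the
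latent MDP with the averaged policy
$\bar\pi(a\mid s)=\int\epol(a\mid o)Z(\mathrm{d}o\mid s)$. Those lemmas are stated for
finite spaces and take the Bellman and flow equations as known. The reduction must also
translate $f$ into a latent weight and $g$ into the latent $Q$-function
$\E_{s,a}[g(a,O_0)]/\bar\pi(a\mid s)$, which is undefined where $\bar\pi$ vanishes. We
telescope the observed sequence $\bar g(O_t)$ itself, so no such translation is needed.

\section{Additional Details Regarding the Statement}\label{app:details}

Each of the following examples shows that one convention in Theorem~\ref{thm:main}
cannot be dropped. None of them is used in the proof.

\begin{example}[Normalization]
Let $\Scal$, $\Ocal$ and $\Acal$ be singletons and let $\gamma>0$. Then
\eqref{eq:lweight} reads $(1-\gamma)(1-f)g=0$ for all $g$, so $f=1$. Without the factor
$1-\gamma$ in $w$, equation \eqref{eq:weight} would give $f=1/(1-\gamma)$, and part~1
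would fail. Rescaling $w$ only rescales $b'_W$, so parts~2 and~3 are the same under
either convention.
\end{example}

\begin{example}[Admissibility]
Let $\Scal=\Ocal=\{0,1,2,\dots\}$, with exact observations and $O^-=S$. Take one action,
zero reward, transitions $s\mapsto s+1$, $S_0=0$, $\gamma>0$, and
$\Pr(S=s)=(1-\gamma^3)\gamma^{3s}$. Then $f=w$ is a weight bridge function. The function
$g(s)=\gamma^{-s}$ is square integrable and has $\delta_g=0$, so it is learnable. Yet
$g(0)=1$ while $J(\epol)=0$. Thus part~3 fails for this pair, which is not admissible
because $\E[f(S)g(S)]=\sum_s(1-\gamma)=\infty$.
\end{example}

In part~2, admissibility says only that $b'_V$ is a legitimate test function in
\eqref{eq:lweight}. Requiring \eqref{eq:lweight} for bounded $g$ alone would give the
same definition. Indeed, for admissible $(f,g)$, the bounded functions
$g_n(a,o)=g(a,o)\mathbf{1}\{\max_{a'}|g(a',o)|\le n\}$ satisfy $|g_n|\le|g|$ and
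$|\bar g_n|\le|\bar g|$, so dominated convergence applies.

\begin{example}[Domain of the value bridge equation]
Like the original proof, ours uses \eqref{eq:value} at the states $S_0$, $S$ and $S^+$.
It is enough that the equation hold for every action, almost surely at each of these
three. Imposing it only at $S$, or only at $S_0$, is not enough. Take $\gamma=0$, one
action, one observation, $\Scal=\{0,1\}$, $r(s)=s$, $S=0$ and $S_0=1$. Equation
\eqref{eq:value} reads $g=s$, which is solvable at either state alone. The weight $f=1$
is learnable, but it gives the value $0$ while $J(\epol)=1$.
\end{example}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dr}]
A rollout from $s$ picks the first action $a$ with probability $\epol(a\mid O_0)$ and
then proceeds as under $\E_{s,a}$. Hence, for any function $Y$ of the rollout,
\begin{equation}\label{eq:sum}
\sum_a\E_{s,a}\big[\epol(a\mid O_0)Y-g(a,O_0)\big]=\E_s\big[Y-\bar g(O_0)\big],
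\end{equation}
provided the terms on the left are integrable. We use this once with the full return
and once with the one-step return.

\medskip\noindent(a) Take $Y=G_0$. Every summand in \eqref{eq:sum} is zero by
\eqref{eq:value}, so
\begin{equation}\label{eq:mean}
\E_s[\bar g(O_0)]=\E_s[G_0]\qquad\text{for all }s.
\end{equation}
Under $\E_{s,a}$ and given $(O_0,S_1)$, the process from time $1$ is a fresh rollout from
$S_1$. By \eqref{eq:mean}, $\bar g(O_1)$ and $G_1$ therefore have the same conditional
mean given $(O_0,S_1)$. Using \eqref{eq:data} and substituting one for the other,
\[
\E[\delta_g\mid O^-,S,A]
=\E_{S,A}\big[\epol(A_0\mid O_0)(R_0+\gamma G_1)-g(A_0,O_0)\big]=0,
\]
where the last step is \eqref{eq:value}, since $R_0+\gamma G_1=G_0$. For an admissible
pair, the second term of \eqref{eq:D} thus vanishes, and the first equals $J(\epol)$ by
\eqref{eq:mean}.

\medskip\noindent(b) Let $\phi$ be a function of $(O,A,R,O^+)$ with $f(A,O^-)\phi$
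integrable. Then
\begin{equation}\label{eq:change}
\E[f(A,O^-)\phi]
=\E\Big[\frac{w(S)}{\bpol(A\mid S)}\,\phi\Big]
=\E\Big[w(S)\sum_a\E_{S,a}[\phi]\Big]
=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_\nu\Big[\sum_a\E_{S_t,a}[\phi]\Big].
\end{equation}
The first equality uses \eqref{eq:weight} and the independence of $O^-$ and $\phi$ given
$(S,A)$. The second uses \eqref{eq:data} and $A\sim\bpol(\cdot\mid S)$, and the third is
the definition of $w$. These steps hold for $\phi\ge0$ by Tonelli's theorem, with finite
values, and hence for general $\phi$ by linearity.

The choice $\phi=|g(A,O)|$ shows that $\sum_t\gamma^t\E_\nu|\bar g(O_t)|<\infty$. Now
choose $\phi=\delta_g$. The inner sum in \eqref{eq:change} is then the left side of
\eqref{eq:sum} at $s=S_t$, with $Y=R_0+\gamma\bar g(O_1)$. By the Markov property,
\[
\frac{\E[f(A,O^-)\,\delta_g]}{1-\gamma}
=\sum_{t\ge0}\gamma^t\,\E_\nu\big[R_t+\gamma\bar g(O_{t+1})-\bar g(O_t)\big]
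=J(\epol)-\E_\nu[\bar g(O_0)],
\]
because the series converges absolutely and telescopes. This is $D(f,g)=J(\epol)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For admissible $(f,g)$, the left side of \eqref{eq:lweight} is
$(1-\gamma)\{D(f,g)-D(f,0)\}$. So $f$ is learnable exactly when $D(f,g)=D(f,0)$ for all
such $g$. Likewise, \eqref{eq:lvalue} gives $D(f,g)=D(0,g)$ when $g$ is learnable.
\begin{enumerate}
\item A value bridge function satisfies \eqref{eq:lvalue} by Lemma~\ref{lem:dr}(a) and
the tower property. A weight bridge function $f$ satisfies $D(f,g)=J(\epol)=D(f,0)$ by
Lemma~\ref{lem:dr}(b).
\item $D(b_W,0)=D(b_W,b'_V)=J(\epol)$, by learnability of $b_W$ and
Lemma~\ref{lem:dr}(a).
\item $D(0,b_V)=D(b'_W,b_V)=J(\epol)$, by learnability of $b_V$ and
Lemma~\ref{lem:dr}(b).\qedhere
\end{enumerate}
\end{proof}

\end{document}
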